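# Personalized Federated Learning with Compressed Models: The Critical Stepsize Is $k^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most communication-efficient methods in federated learning (FL) compress gradients or model differences. The compressed L2GD algorithm of Bergou, Burlachenko, Dutta and Richtárik (2022) compresses the personalized models themselves, so its noise grows with their norm. In this paper, we ask whether this noise can feed on itself when the losses are smooth, nonnegative and nonconvex. We show that it can, and we locate the transition up to a constant factor. If the stepsizes are non-summable and at most a small multiple of $k^{-2/3}$, the gradient tends to zero almost surely, with no boundedness assumption on the iterates. For a large multiple of $k^{-2/3}$, or a slower power decay, the gradient can tend to infinity. This happens with Random-$k$ or Bernoulli compression, on a coercive function of two variables with a single stationary point, and for stepsizes satisfying the Robbins–Monro conditions. We also show that the nonconvex complexity of the algorithm with the best small non-increasing stepsizes is $\tilde\Theta(\epsilon^{-6})$, in contrast to the $\epsilon^{-4}$ of SGD.

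## I. Introduction

Devices taking part in FL hold different data, and one model rarely serves all of them well. Hanzely and Richtárik [2] therefore proposed to train one model $x_i\in\mathbb R^d$ per device by minimizing

$$F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x_i),\qquad h(x):=\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2. \tag{1}$$

Here $\bar x$ is the average model and $\lambda>0$ sets the level of personalization. Their algorithm, L2GD, chooses at random between a step on $f$ and a step on $h$. Bergou et al. [1] added unbiased compression to its uplink and downlink.

### A. Compressing the models

The messages of compressed L2GD are models, so the compression variance is of order $\|x\|^2$. In [1], strong convexity bounds this quantity by the optimality gap. For a nonconvex loss no such bound is available, and a feedback loop becomes possible: noise moves the model outward, and a larger model produces more noise.

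*Can compression noise drive the models to infinity, and how fast must the stepsize decay to prevent it?*

By itself, the noise multiplies $\mathbb E\|x\|^2$ by $1+O(\eta_k^2)$ per iteration, where $\eta_k$ is the stepsize. This suggests that the classical condition $\sum_k\eta_k^2<\infty$ is enough. However, a nonconvex loss can convert zero-mean noise into directed motion, as a ratchet does. The growth per iteration is then of order $\eta_k^{3/2}$.

### B. Contributions

Below, $L$ is the smoothness constant of the losses and $\beta$, defined in (6), is the strength of the compression noise.

(*i*) **Convergence without bounded iterates.** We prove a nonconvex guarantee for all unbiased compressors with bounded relative variance. The key condition is that the product $\big(\sum_{j\le k}\eta_j\big)\big(\sum_{j>k}\eta_j^2\big)$ stays below a multiple of $1/(L\beta)$; see Theorem 1.

(*ii*) **A matching divergence result.** The critical stepsize is $(L\beta k^2)^{-1/3}$, up to a constant factor. Above it, the algorithm can diverge with standard sparsifiers, however mild; see Theorem 2. For example, $\eta_k\propto k^{-0.6}$ is unsafe although it is square-summable.

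(*iii*) **Optimal rate.** With initial loss $\Delta$, a constant stepsize reaches gradient norm $\epsilon$ in $O(L\beta\Delta^3\epsilon^{-6})$ iterations as $\epsilon\to0$. No small non-increasing schedule gains more than a squared logarithm; see Theorem 3. In particular, the $\epsilon^{-4}$ rate stated in [1, Theorem 2] needs a hypothesis beyond smoothness and a lower bound on $F$.

## II. Related Work

Gradient descent with compressed iterates was analyzed by Khaled and Richtárik [3] under strong convexity, and by Chraibi et al. [4] for contractive fixed-point maps. For nonconvex losses, a recent bound for training with compressed models [5, Theorem B.3.4] contains $\max_k\|x^k\|^2$. Theorem 2 shows that, for compressed L2GD, this quantity can grow without bound.

For SGD, the Robbins–Monro conditions give vanishing gradients when the variance is $O(1+\|\nabla F\|^2)$ [6]. The rate $\epsilon^{-4}$ holds when the second moment is controlled by the optimality gap [7]. Variance of order $1+\|x\|^2$ goes back to Blum and Gladyshev; see [8] for the history and the convex theory.

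The closest complexity result is due to Fazla et al. [9]. For general oracles with such variance, they prove an $\Omega(\epsilon^{-6})$ lower bound and match it with an anchored method. The exponent 6 is thus known for adversarial oracles. That lower bound does not apply here, where local gradients are exact and the noise comes from a prescribed sparsifier. We are not aware of an earlier stability threshold at $k^{-2/3}$ for this noise.

Our construction is a two-temperature Brownian motor [10]. Noise-induced drift along a manifold of minimizers was described by Katzenberger [11] and by Li, Wang and Arora [12]. The latter also give an example in which tailored noise drives SGD around a circle. We use the same second-order effect, with the motion amplifying the noise that causes it. Our upper bound uses Muckenhoupt's form of Hardy's inequality [13].

## III. Background and Preliminaries

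**Notation.** On $\mathbb R^{nd}$ we use the norm $\|x\|^2=\frac1n\sum_i\|x_i\|^2$ and the corresponding gradient, so that $(\nabla F(x))_i=\nabla f_i(x_i)+\lambda(x_i-\bar x)$. Our stepsize is $1/n$ times that of [1]. We write $\mathbb E_k$ for the expectation given everything before iteration $k$.

Positive constants $c,C$, and those in $O(\cdot)$, depend at most on the probability $p$ below. Constants $c_*,C_*,\eta_*$, and those in $O_*(\cdot)$, may also depend on $L,\lambda,n$ and the compressors. None depends on the schedule or the horizon.

**Compressed L2GD.** Fix $p\in(0,1)$. Let $\xi_0,\xi_1,\dots$ be independent Bernoulli$(p)$ variables, and let $\xi_{-1}=1$. The iteration analyzed in [1] is

$$x_i^{k+1}=\begin{cases}x_i^k-\frac{\eta_k}{1-p}\nabla f_i(x_i^k),&\xi_k=0,\\[3pt] x_i^k-\frac{\eta_k\lambda}{p}\,(x_i^k-\hat x^k),&\xi_k=1,\ \xi_{k-1}=0,\\[3pt] x_i^k-\frac{\eta_k\lambda}{p}\,(x_i^k-\bar x^k),&\xi_k=1,\ \xi_{k-1}=1,\end{cases} \tag{2}$$

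where $\hat x^k:=\mathcal C_M\big(\frac1n\sum_j\mathcal C_j(x_j^k)\big)$ is the bidirectionally compressed average. We call the first case a *local step* and the second a *communication step*. We abbreviate (2) as $x^{k+1}=x^k-\eta_kG^k$.

## IV. The Ratchet Loss

### A. A periodic groove

For $(s,y)\in\mathbb R^2$, put $r:=y-3-\sin s$ and $\rho:=\min\{1,|r|\}$. Fix a smooth function $U(s,y)\ge0$, even in $y$ and $2\pi$-periodic in $s$, such that for $y>0$ the derivative $U_y$ has the sign of $r$, and

$$U(s,y)=\begin{cases}U_0-y^2/2,&0\le y\le1,\\ \frac12e^{-\sin2s}\,r^2,&|r|\le1/4,\\ U_1+y^2/2,&y\ge6,\end{cases} \tag{3}$$

with constants $U_0>0$ and $U_1$. To obtain $U$, interpolate $U_y$ with the required sign and integrate from the curve $r=0$. Adding to $U_y$ suitable $s$-dependent multiples of bumps supported in $(1,3/2)$ and $(5,6)$, with the right signs, makes $U(s,1)$ and $U(s,6)$ constant.

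Noise in the $s$ direction pushes a particle in this groove toward the softer sections. The push is strong where the groove is oblique to the noise, and absent where it is parallel. The stiffness $e^{-\sin2s}$ falls on the oblique sections and recovers on the parallel ones, which produces a net forward drift.

### B. The loss

Let $\nu_0,\iota\in(0,1]$, and let either $\nu(u)=\nu_0$ or $\nu(u)=\nu_0(1+u)^{-1/2}$. Given a base point $u_0>0$, define for $u>0$

$$\ell(u):=u\,\nu(u),\qquad s(u):=\int_{u_0}^u\frac{dv}{\ell(v)},\qquad y:=\frac{w}{\ell(u)},$$

$$\psi(u,w):=\Lambda\Big[\ell(u)^2\,U(s(u),y)+\iota\int_0^u\ell(v)\,dv\Big]. \tag{4}$$

Set $\psi(0,w):=\Lambda w^2/2$ and $\psi(-u,w):=\psi(u,w)$. Along the groove, $w/u$ is of order $\nu$. For small $\nu$, a sparsifier therefore shakes mainly $u$. The tilt $\iota$ makes the groove run uphill. For $u>0$,

$$\nabla\psi=\Lambda\ell\cdot(B,\,U_y),\qquad B:=\iota+U_s+\ell'\,(2U-yU_y). \tag{5}$$

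**Lemma 1.** *There is an absolute constant $C_0$ such that, with $\Lambda:=L/C_0$, the function $\psi$ is nonnegative, coercive and $L$-smooth. Its only stationary point is the origin, and $\|\nabla\psi(u,w)\|\ge cL\,\iota\,\ell(|u|)$ for $u\ne0$.*

We use this $\Lambda$ from now on.

## V. Convergence Analysis

All proofs are in the Appendix.

### A. Assumptions

**Assumption 1.** The compressors are unbiased, and $\mathbb E\|\mathcal C_i(v)-v\|^2\le\omega\|v\|^2$ and $\mathbb E\|\mathcal C_M(v)-v\|^2\le\omega_M\|v\|^2$ for all $v$. Every call uses fresh randomness, independent of the coins.

We set

$$V:=\omega_M+(1+\omega_M)\frac\omega n,\qquad \beta:=\frac{\lambda^2V}{p},\qquad \mathcal L:=\max\Big\{\frac{L}{1-p},\frac\lambda p\Big\}, \tag{6}$$

and suppose that $V>0$.

**Assumption 2.** Each $f_i$ is nonnegative and $L$-smooth.

Our negative results hold for *every* choice of compressors of the following type.

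**Assumption 3.** Assumption 1 holds, and each compressor multiplies its input by a bounded, nonnegative random diagonal matrix whose law does not depend on the input. The diagonal entries have variance exactly $\omega$ on the devices and $\omega_M$ on the master.

This includes Random-$k$, and Bernoulli compression of single coordinates or of the whole vector. One of the two directions may be uncompressed.

### B. Auxiliary results

The first two lemmas give the upper bound.

**Lemma 2.** *Under Assumptions 1 and 2, we have $\mathbb E_kG^k=\nabla F(x^k)$ and*

$$\mathbb E_k\|G^k\|^2\le2\mathcal LF(x^k)+\beta\|x^k\|^2,$$

$$\mathbb E_kF(x^{k+1})\le(1+\mathcal L^2\eta_k^2)F(x^k)-\eta_k\|\nabla F(x^k)\|^2+\tfrac12L\beta\eta_k^2\|x^k\|^2 .$$

For positive stepsizes $\eta_0,\dots,\eta_{K-1}$, define

$$Q:=\sum_{k<K}\eta_k^2,\qquad H:=\max_{k<K}\Big(\sum_{j\le k}\eta_j\Big)\Big(\sum_{k<j<K}\eta_j^2\Big).$$

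**Lemma 3** (Hardy's inequality; cf. [13]). *For all $g_0,\dots,g_{K-1}\ge0$,*

$$\sum_{k<K}\eta_k^2\Big(\sum_{j<k}\eta_jg_j\Big)^2\le4H\sum_{j<K}\eta_jg_j^2 .$$

For the lower bounds we use the coordinates $(s,q)$ with $q:=\log y$. In them, the gradient flow of $U$ has vector field $b:=(-U_s,\,-U_y/y)$. The next lemma provides a measure of progress that the flow never decreases and that noise in $s$ increases near the groove.

**Lemma 4.** *There are $M>0$ and a smooth function $S(s,q)=s-M|q|+O(1)$, with bounded derivatives of orders one to three, such that $S-s$ is periodic in $s$ and*

$$b\cdot\nabla S\ge c\rho^2,\qquad S_{ss}\ge c-C\rho^2 .$$

Now give all devices the same loss, equal to $\psi$ in the first two coordinates plus a function of the others. Start them at the same point, with $u,w>0$. Their models then remain equal. We write $\delta s,\delta q,\delta S$ for the increments at iteration $k$, and put

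$$I_k:=\mathbf 1\{\xi_{k-1}=0\},\qquad \tau_k(u):=\frac{\beta\eta_k}{2\Lambda\nu(u)^2}.$$

The quantity $\tau_k$ plays the role of a temperature.

**Lemma 5** (Drift). *Let Assumption 3 hold. There are $\eta_*>0$ and an absolute constant $\tau_0>0$ with the following property. If $\nu_0\le c$ and all $\eta_k\le\eta_*$, then $u$ and $w$ stay positive, $|\delta q|+\nu|\delta s|\le C_*\eta_k$, and*

$$\mathbb E_k\delta q=\Lambda\eta_k\big(-U_y/y+\ell'B\big)+O_*(\eta_k^2),\qquad \mathbb E_k\delta s=-\Lambda\eta_kB+O_*(\eta_k^2/\nu). \tag{7}$$

*Whenever $\tau_k(u)\le\tau_0$,*

$$\mathbb E_k\delta S\ge\Lambda\eta_k\big(cI_k\tau_k(u)-C\iota-C\nu^2\big). \tag{8}$$

*If $\nu$ is constant, then after changing $S$ by $O(\nu)$, inequality (8) holds without the term $C\nu^2$.*

### C. Main result

**Theorem 1** (Convergence). *Let Assumptions 1 and 2 hold.*

(a) *If $Q\le\frac1{8(\mathcal L^2+\beta)}$ and $H\le\frac1{48L\beta}$, then*

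$$\sum_{k<K}\eta_k\,\mathbb E\|\nabla F(x^k)\|^2\le2F(x^0)+6L\beta Q\|x^0\|^2 .$$

(b) *If $\sum_k\eta_k=\infty$ and $\eta_k\le\frac18(L\beta k^2)^{-1/3}$ for all large $k$, then $\nabla F(x^k)\to0$ almost surely.*

**Theorem 2** (Divergence). *Let Assumption 3 hold and $d\ge2$. Let $\eta_k=A(k+k_0)^{-\alpha}$, where either $0<\alpha<2/3$ and $A>0$, or $\alpha=2/3$ and $A\ge C(L\beta)^{-1/3}$.*

*For every sufficiently large $k_0$, there are a starting point and a common loss satisfying Assumption 2, coercive and with a single stationary point, such that with probability at least $0.99$,*

$$\|\nabla F(x^k)\|\ge c\,\eta_0\sqrt{L\beta/\eta_k}\quad\text{for all }k\ge0 .$$

*On this event, the gradient norm, the loss and the model norm all tend to infinity.*

*Remark 1.* For $n=1$, iteration (2) is SGD with a conditionally unbiased estimator whose second moment is at most $\|\nabla f_1(x)\|^2/(1-p)+\beta\|x\|^2$. Taking $1/2<\alpha<2/3$ shows that the Robbins–Monro conditions do not suffice for smooth nonconvex SGD under Blum–Gladyshev noise. This is so even when every trajectory of the gradient flow converges to the unique minimizer.

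## VI. Optimal Rate and Communication

We now let the stepsizes depend on the horizon $K$.

**Theorem 3** (Optimal rate).

(a) *Let Assumptions 1 and 2 hold, let $F(x^0)\le\Delta$, and use the constant stepsize $\eta=\min\{(12L\beta K^2)^{-1/3},\,(8(\mathcal L^2+\beta)K)^{-1/2}\}$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le5\Delta\Big(\frac{L\beta}K\Big)^{1/3}+6\Delta\Big(\frac{\mathcal L^2+\beta}K\Big)^{1/2}+3\|x^0\|^2\Big(\frac{L\beta}K\Big)^{2/3}.$$

(b) *Let Assumption 3 hold, $d\ge3$ and $\Delta>0$. For every sufficiently large $K$ and every schedule $\eta_*\ge\eta_0\ge\dots\ge\eta_{K-1}>0$, there are a common loss satisfying Assumption 2 and a starting point with $F(x^0)\le\Delta$ and $\|x^0\|\le1$ such that*

$$\min_{k\le K}\big(\mathbb E\|\nabla F(x^k)\|\big)^2\ge c\,\Delta\Big(\frac{L\beta}{K\log^2K}\Big)^{1/3}.$$

*Moreover, $F$ has a global minimizer of norm at most $C\sqrt{\Delta/L}$.*

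*Remark 2.* On average, a fraction $p(1-p)$ of the iterations communicate. As $\epsilon\to0$, part (a) therefore needs $O(L\lambda^2V\Delta^3\epsilon^{-6})$ communication rounds. For fixed $p$, part (b) matches the dependence on $L,\lambda,n,\omega,\omega_M,\Delta$ and $\epsilon$, up to a squared logarithm.

*Remark 3.* The proof of [1, Theorem 2] uses the expected smoothness inequality [1, Lemma 6], whose constants involve a strong convexity modulus. If that inequality is taken as an extra hypothesis, an $\epsilon^{-4}$ rate follows [7]. Part (b) rules out such a rate with constants depending only on smoothness, the algorithm's parameters, $\Delta$, $\|x^0\|$ and the norm of a minimizer.

## VII. Conclusion and Future Direction

On nonconvex losses, compressing the models moves the critical decay exponent of the stepsize from $1/2$ to $2/3$, and the complexity from $\epsilon^{-4}$ to $\epsilon^{-6}$. Neither effect requires heterogeneous data, stochastic local gradients or high dimension.

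These are worst-case results, and we do not claim that practical losses contain ratchets. It remains open to remove the logarithm from Theorem 3(b) and to treat non-monotone schedules. Our upper bounds cover quantizers such as natural compression, but our lower bounds do not.

## Appendix: Proofs of the Lemmas and the Theorems

**Overview of results.** Part A proves the upper bounds, and Part B analyzes the ratchet. Part C proves divergence, and Part D proves the finite-horizon lower bound.

### A. Nonconvex convergence

**Proof of Lemma 2.** Let $G_0$ equal $\nabla f(x^k)/(1-p)$ if $\xi_k=0$, and $\nabla h(x^k)/p$ otherwise. Its mean is $\nabla F(x^k)$. Since $\|\nabla f\|^2\le2Lf$ and $\|\nabla h\|^2=2\lambda h$, we have $\mathbb E_k\|G_0\|^2\le2\mathcal LF(x^k)$. The function $F$ is smooth with constant $L+\lambda\le\mathcal L$, so

$$\mathbb E_kF(x^k-\eta_kG_0)\le(1+\mathcal L^2\eta_k^2)F(x^k)-\eta_k\|\nabla F(x^k)\|^2 .$$

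The true iterate differs from $x^k-\eta_kG_0$ only at a communication step, which has conditional probability at most $p$. At such a step, every block is shifted by $\frac{\eta_k\lambda}p(\hat x^k-\bar x^k)$. This shift has mean zero, and by independence

$$\mathbb E_k\|\hat x^k-\bar x^k\|^2\le\tfrac\omega n\|x^k\|^2+\omega_M\big(\|\bar x^k\|^2+\tfrac\omega n\|x^k\|^2\big)\le V\|x^k\|^2 .$$

This gives unbiasedness and the second-moment bound. A common shift leaves $h$ unchanged and $f$ is $L$-smooth, which gives the last inequality. ∎

**Proof of Lemma 3.** Let $T_j=\sum_{i\le j}\eta_i$ and $Q_k=\sum_{k\le i<K}\eta_i^2$, so that $T_{k-1}Q_k\le H$. By Cauchy–Schwarz and $\sum_{j<k}\eta_jT_j^{-1/2}\le2T_{k-1}^{1/2}$,

$$\Big(\sum_{j<k}\eta_jg_j\Big)^2\le2T_{k-1}^{1/2}\sum_{j<k}\eta_jT_j^{1/2}g_j^2 .$$

Multiply by $\eta_k^2$, sum over $k$, and use

$$\sum_{k>j}\eta_k^2T_{k-1}^{1/2}\le\sqrt H\sum_{k>j}\eta_k^2Q_k^{-1/2}\le2\sqrt{HQ_{j+1}}\le2HT_j^{-1/2}.\qquad∎$$

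**Proof of Theorem 1.** (a) Put $g_k^2=\mathbb E\|\nabla F(x^k)\|^2$ and

$$D=\sum_{k<K}\eta_kg_k^2,\qquad \Phi=\max_{k\le K}\mathbb EF(x^k),\qquad N=\sum_{k<K}\eta_k^2\,\mathbb E\|x^k\|^2 .$$

These are finite by Lemma 2 and induction. Write $x^k=x^0-\sum_{j<k}\eta_j\nabla F(x^j)+Z^k$. By Lemma 2, $Z^k$ is a martingale with $\mathbb E\|Z^k\|^2\le2\mathcal LQ\Phi+\beta N$. Minkowski's inequality and Lemma 3 give

$$N\le3Q\|x^0\|^2+12HD+3Q(2\mathcal LQ\Phi+\beta N).$$

Since $6\beta Q\le1$, it follows that

$$N\le6Q\|x^0\|^2+24HD+12\mathcal LQ^2\Phi. \tag{9}$$

Sum the descent inequality of Lemma 2 up to any time $k\le K$, and use $F\ge0$ and (9):

$$\begin{aligned}\max\{\Phi,D\}&\le F(x^0)+\mathcal L^2Q\Phi+\tfrac12L\beta N\\&\le F(x^0)+3L\beta Q\|x^0\|^2+2\mathcal L^2Q\,\Phi+12L\beta H\,D .\end{aligned}$$

The coefficients of $\Phi$ and $D$ are at most $1/4$. Hence $\max\{\Phi,D\}\le2F(x^0)+6L\beta Q\|x^0\|^2$.

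(b) Part (a) does not use the value of $\xi_{-1}$, so we may apply it from a late time on, conditionally on the past. With $A=\frac18(L\beta)^{-1/3}$, we then have

$$H\le\sup_k\,3Ak^{1/3}\cdot3A^2k^{-1/3}=\frac9{512L\beta}\le\frac1{48L\beta},$$

and $Q$ is as small as we wish, uniformly in the horizon. Thus $D,\Phi,N$ stay bounded as $K\to\infty$. Almost surely, $\sum_k\eta_k\|\nabla F(x^k)\|^2<\infty$ and $Z^k$ converges. In particular, $\liminf_k\|\nabla F(x^k)\|=0$.

We finish with the crossing argument of [6]. Suppose the limit superior exceeds $2\epsilon>0$. Then there are arbitrarily late intervals $[j,j')$ on which the gradient norm exceeds $\epsilon$, while it is at least $2\epsilon$ at $j$ and at most $\epsilon$ at $j'$. On them,

$$\frac\epsilon{\mathcal L}\le\|x^{j'}-x^j\|\le\frac1\epsilon\sum_{k\ge j}\eta_k\|\nabla F(x^k)\|^2+\|Z^{j'}-Z^j\|\longrightarrow0,$$

a contradiction. ∎

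**Proof of Theorem 3(a).** For a constant stepsize, $Q=K\eta^2$ and $H\le K^2\eta^3/4$. Theorem 1(a) applies and bounds the average by $2\Delta/(K\eta)+6L\beta\eta\|x^0\|^2$. Substitute $\eta$. ∎

### B. Technical results for the ratchet

Both choices of $\nu$ satisfy $\nu/2\le\ell'\le\nu$ and $|\ell\ell''|\le C\nu^2$. The first two derivatives of $\log\nu$ with respect to $\log u$ are bounded. By (3) and periodicity, for $y>0$,

$$|U_s|+|U_y/y|+|2U-yU_y|\le C\rho. \tag{10}$$

**Proof of Lemma 1.** The function $\tilde U=U-y^2/2$ is periodic in $s$ and constant for $|y|\ge6$. So $\tilde U$ is bounded, as is each of its derivatives multiplied by any power of $y$. For $u>0$, the second derivatives of $\psi/\Lambda$ are polynomials in these quantities and in $\iota,\ell',\ell\ell''$. They are therefore bounded by an absolute constant. As $u\to0$, the function $\psi-\Lambda w^2/2$ and its gradient tend to zero uniformly in $w$. Hence the even extension is $C_0\Lambda$-smooth.

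Nonnegativity is clear. Coercivity follows from $\psi\ge\Lambda\iota\int_0^{|u|}\ell$ and $\psi\ge\Lambda(w^2/2-C\ell^2)$.

For the gradient bound, assume $u>0$ and $y\ge0$ by symmetry. If $y\le1$, then $B=\iota+2U_0\ell'\ge\iota$. If $y\ge1$, then $|U_y|\ge c\rho$, and (10) gives $\iota\le|B|+C|U_y|$. In both cases (5) gives the bound. Finally, $\nabla\psi(0,w)=(0,\Lambda w)$ vanishes only at $w=0$. ∎

**Proof of Lemma 4.** *Near the groove.* The mean of $\cos^2s\cos2s$ is $1/4$. So there is a positive periodic function $m$ with

$$(\log m)'=\tfrac14-\sin s\cos s-\cos^2s\cos2s .$$

Scale it so that $(1+\cos^2s)m$ has mean one. Define

$$a_0'=(1+\cos^2s)\,m,\qquad a_1=m\cos s,\qquad a_2=\frac{a_1'\cos s+m\cos2s}{1+\cos^2s},$$

$$S_1=a_0(s)+\chi(r)\big(a_1r+\tfrac12a_2r^2\big),$$

where $\chi$ is a smooth cutoff equal to one near $0$ and supported in $(-1/4,1/4)$. Then $S_1=s+O(1)$.

With $\kappa=e^{-\sin2s}$, we have near $r=0$

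$$U_s=-\kappa(r\cos s+r^2\cos2s),\qquad U_y=\kappa r,$$

$$\partial_sS_1=m+(a_1'-a_2\cos s)\,r+\tfrac12a_2'r^2,\qquad \partial_yS_1=m\cos s+a_2r .$$

Therefore

$$-b\cdot\nabla S_1=U_s\,\partial_sS_1+U_y\,\partial_yS_1=\kappa r^2\big[(1+\cos^2s)a_2-a_1'\cos s-m\cos2s\big]+O(|r|^3).$$

The bracket vanishes by the choice of $a_2$. On the curve $r=0$,

$$\partial_s^2S_1=m'-(a_1'-a_2\cos s)\cos s=\frac{m'+m\sin s\cos s+m\cos^2s\cos2s}{1+\cos^2s}=\frac{m}{4(1+\cos^2s)}>0 .$$

Let $\Psi_1$ be smooth, nondecreasing, equal to the identity near $0$ and eventually constant. Then $-b\cdot\nabla\Psi_1(U)=\Psi_1'(U)(U_s^2+U_y^2)$ is nonnegative, and is at least $cr^2$ near the groove. Set $S_2=S_1-c_1\Psi_1(U)$, with $c_1>0$ so small that $\partial_s^2S_2>0$ on $r=0$. There is $r_0>0$ such that $b\cdot\nabla S_2\ge cr^2$ for $|r|\le r_0$. Also, $b\cdot\nabla S_2\ge-C$ everywhere.

*Away from the groove.* Choose two more smooth functions:

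- $\Psi_2$ is nondecreasing, zero near $0$ and eventually constant. Its derivative is positive on the values that $U$ takes on $\{|r|\ge r_0,\ 1/2\le y\le7\}$.
- $\Psi_3(q)$ is zero for $1\le y\le6$ and monotone on each side of that interval. It equals $|q|$ up to additive constants for $y\notin[1/2,7]$.

The function $-b\cdot\nabla(\Psi_2(U)+\Psi_3)$ is nonnegative everywhere. It is at least $c$ when $|r|\ge r_0$: for $y\in[1/2,7]$ by compactness, and for the other $y$ by (3).

Take $S=S_2-M(\Psi_2(U)+\Psi_3)$ with $M$ large. Then $b\cdot\nabla S\ge c\rho^2$. The derivatives in $(s,q)$ are bounded by construction. Since $S=S_2$ near the groove, $S_{ss}\ge c$ there, and so $S_{ss}\ge c-C\rho^2$ everywhere. ∎

**Proof of Lemma 5.** The third case of (2) does nothing when the models are equal. We treat the other two.

*Local step.* Put $t=\Lambda\eta_k/(1-p)$. By (5), $u$ is multiplied by $1-t\nu B$ and $w$ by $1-tU_y/y$. Both factors are positive for small $\eta_*$. Taylor expansion gives

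$$\delta s=-tB+O(t^2B^2),\qquad \delta q=t\big(-U_y/y+\ell'B\big)+O\big(t^2(\rho^2+B^2)\big). \tag{11}$$

By (10), this reads $(\delta s,\delta q)=t(b+\ell'b_1)+O(t\iota+t^2\rho^2)$, where $b_1:=(yU_y-2U,\ B-\iota)=O(\rho)$. Hence, for small $t$,

$$\delta S=t\,(b+\ell'b_1)\cdot\nabla S+O(t\iota+t^2\rho^2)\ge t\,(c\rho^2-C\nu\rho-C\iota). \tag{12}$$

*Communication step.* Put $\theta=\lambda\eta_k/p$. By Assumption 3, $u$ and $w$ are multiplied by $1+\theta\zeta_1$ and $1+\theta\zeta_2$. Each $\zeta_j$ is bounded, with mean zero and variance $(1+\omega_M)(1+\omega/n)-1=V$. For small $\eta_*$ we have $\theta|\zeta_j|\le1/2$, and

$$\delta s=\frac{\theta\zeta_1+O(\theta^2\zeta_1^2)}{\nu},\qquad \delta q=\theta\Big(\zeta_2-\frac{\ell'}{\nu}\zeta_1\Big)+O\big(\theta^2(\zeta_1^2+\zeta_2^2)\big). \tag{13}$$

The two kinds of step have conditional probabilities $1-p$ and $pI_k$. So (11) and (13) prove positivity, the increment bounds and (7).

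Now suppose $\tau_k(u)\le\tau_0$, so that $\theta/\nu\le C_*\sqrt{\eta_k}$. Expand $S$ to second order, using (13) and the bound on its third derivatives. Averaging over the compressors gives

$$\mathbb E_\zeta\,\delta S=\frac{\theta^2V}{2\nu^2}\Big(S_{ss}+O(\nu)+O_*(\theta/\nu)\Big)\ge\frac{\theta^2V}{2\nu^2}(c-C\rho^2)$$

for small $\nu_0$ and $\eta_*$. Since $p\theta^2V/(2\nu^2)=\Lambda\eta_k\tau_k$, combining this with (12) yields

$$\mathbb E_k\delta S\ge\Lambda\eta_k\big[c\rho^2-C\nu\rho-C\iota+I_k\tau_k(c-C\rho^2)\big].$$

Choose $\tau_0$ so that $C\tau_0\le c/2$. Then $\frac c2\rho^2-C\nu\rho\ge-C'\nu^2$ gives (8).

*Constant $\nu$.* The field $\tilde b=b+\nu b_1$ is now periodic in $s$ and vanishes on $r=0$. Near this curve,

$$b_1\cdot\nabla S=e_1(s)\,r+O(r^2),\qquad \tilde b\cdot\nabla r=-e_2(s)\,r+O(r^2).$$

Here $e_1,e_2$ are smooth and periodic, uniformly in $\nu$, and $e_2=\kappa(1+\cos^2s)+O(\nu)\ge c$.

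Replace $S$ by $S+\nu\chi(r)\,r\,e_1/e_2$. The terms linear in $r$ cancel, so the new function satisfies $\tilde b\cdot\nabla S\ge(c-C\nu)\rho^2$. Its derivatives change by $O(\nu)$. Thus the term $C\nu\rho$ disappears from (12), and the term $C\nu^2$ from (8). ∎

### C. Divergence

We use a standard excursion bound.

**Lemma 6.** *Let $X_k$ be adapted with $X_0\ge3/4$, let $\sigma$ be a stopping time, and let $d_k,\mu_k>0$ be deterministic with $\mu_k$ nondecreasing. Suppose that for $k<\sigma$:*

- *if $X_k>1$, then $X_{k+1}\ge3/4$;*
- *if $X_k\in[1/4,1]$, then $|X_{k+1}-X_k|\le d_k$ and $\mathbb E_k(X_{k+1}-X_k)\ge\mu_kd_k^2$.*

*Then $\mathbb P(X_k<1/4\text{ for some }k\le\sigma)\le\sum_je^{-\mu_j/2}$.*

**Proof.** On this event there is a time $j$ with $X_j\in[3/4,1]$ from which the process stays in $[1/4,1]$ until it falls below $1/4$. Fix $j$. By Hoeffding's lemma and $\mu_j\le\mu_k$, the process $e^{-\mu_jX_k}$ for $k\ge j$ is a supermartingale when stopped at $\sigma$ or on leaving $[1/4,1]$. The maximal inequality bounds the probability of such an excursion by $e^{-\mu_j/2}$. Sum over $j$. ∎

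**Proof of Theorem 2.** Take $\nu(u)=\nu_0(1+u)^{-1/2}$ with $\nu_0^2=4\beta\eta_0/(\Lambda\tau_0)$, and let $\iota$ be a small constant. Start at $u_0=3$ and $q_0=0$. In the remaining coordinates, use the loss $\frac L2\|\cdot\|^2$ and start at zero. Lemma 5 applies once $k_0$ is large.

Put $\varepsilon_k=\eta_k/\eta_{k+1}-1\le1/(k+k_0)$. Given a constant $c'>0$, we can ensure

$$\varepsilon_k\le c'\sqrt{\Lambda\beta}\,\eta_k^{3/2}\quad\text{for all }k. \tag{14}$$

For $\alpha<2/3$ take $k_0$ large. For $\alpha=2/3$ take the constant $C$ in the statement large.

*Step 1: $q$ stays bounded.* If $|q|\ge2$, then $-U_y/y=-\operatorname{sign}q$. By (7), $|q|$ then has drift at most $-\Lambda\eta_k/2$, and its increments are $O_*(\eta_k)$. Let $\sigma$ be the first time that $|q_k|>5$. Lemma 6, applied to $(6-|q_k|)/4$, gives

$$\mathbb P(\sigma<\infty)\le\sum_je^{-c_*/\eta_j}.$$

*Step 2: a moving barrier.* Define

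$$R_k=\frac{2\eta_0}{\eta_k}-1,\qquad \bar\nu_k=\nu(R_k)=\sqrt{\frac{2\beta\eta_k}{\Lambda\tau_0}} .$$

For $u\in[R_k,4R_k]$ we have $\tau_k(u)\in[\tau_0/4,\tau_0]$. There, (8) gives $\mathbb E_k\delta S\ge\Lambda\eta_k(c_2I_k-C\iota-C\nu_0^2)$ for a constant $c_2>0$.

Let $Y_k=S(s_k,q_k)+c_2\Lambda\eta_kI_k$. Since $\mathbb E_kI_{k+1}=1-p$, small $\iota$ and $\nu_0$ give

$$\mathbb E_k(Y_{k+1}-Y_k)\ge c\Lambda\eta_k\qquad\text{whenever }u_k\in[R_k,4R_k]. \tag{15}$$

Set $X_k=\bar\nu_k\,(Y_k-s(R_k))$. For $k<\sigma$,

$$X_k=\int_{R_k}^{u_k}\sqrt{\frac{1+v}{1+R_k}}\;\frac{dv}v+O(\nu_0).$$

The integral is negative if $u_k<R_k$. Otherwise, it is at least $\log(u_k/R_k)$ and at least $2(\bar\nu_k/\nu(u_k)-1)$. For small $\nu_0$ and $k<\sigma$, we conclude that:

- $X_0\ge1$, because $u_0/R_0=3$;
- $X_k\ge1/4$ implies $u_k\ge R_k$, and $X_k\le1$ implies $u_k\le4R_k$;
- $\bar\nu_k/\nu(u_k)\le2+|X_k|$.

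*Step 3: the barrier is not crossed.* We have

$$X_{k+1}-X_k=\bar\nu_{k+1}(Y_{k+1}-Y_k)-\bar\nu_{k+1}\big(s(R_{k+1})-s(R_k)\big)-\Big(1-\frac{\bar\nu_{k+1}}{\bar\nu_k}\Big)X_k .$$

The second term has absolute value at most $\log(R_{k+1}/R_k)\le2\varepsilon_k$, and the third at most $\varepsilon_k|X_k|$. With the increment bounds of Lemma 5, this gives $|X_{k+1}-X_k|\le C_*\eta_k(1+|X_k|)$ for $k<\sigma$.

If also $X_k\in[1/4,1]$, then (15) and (14) with small $c'$ give

$$\mathbb E_k(X_{k+1}-X_k)\ge c\sqrt{\Lambda\beta}\,\eta_k^{3/2}-3\varepsilon_k\ge\tfrac c2\sqrt{\Lambda\beta}\,\eta_k^{3/2}.$$

So Lemma 6 applies with $d_k=C_*\eta_k$ and $\mu_k=c_*\eta_k^{-1/2}$. The total failure probability is at most

$$\sum_j\big(e^{-c_*/\eta_j}+e^{-c_*/\sqrt{\eta_j}}\big),$$

which tends to zero as $k_0\to\infty$.

Outside the failure event, $u_k\ge R_k\ge\eta_0/\eta_k$ for all $k$. Lemma 1 then gives

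$$\|\nabla F(x^k)\|\ge cL\nu_0\sqrt{u_k}\ge c\,\eta_0\sqrt{L\beta/\eta_k}.$$

The loss tends to infinity by coercivity. ∎

### D. Optimal rate

**Proof of Theorem 3(b).** A gentle slope keeps the gradient large up to a time $k_2$, and the ratchet keeps it large afterwards.

*Step 1: choosing a window.* Split the indices into blocks $\{k:2^{-i-1}\eta_0<\eta_k\le2^{-i}\eta_0\}$, which are intervals by monotonicity. Give index $k$ the weight $\sqrt{\Lambda\beta}\,\eta_k^{3/2}$, which is at most one for small $\eta_*$. Let $J=C_1\log K$, with $C_1$ fixed in Step 4.

Let $k_2$ be the least integer such that some block has weight at least $J$ within $[0,k_2)$. Let $k_1$ be the first index of that block. If there is no such block, put $k_2=K$.

In either case, every block has weight at most $2J$ within $[0,k_2)$. Summing geometric series gives

$$\sum_{k<k_2}\eta_k\le\sum_i\min\Big\{K2^{-i}\eta_0,\ \frac{2J}{\sqrt{\Lambda\beta\,2^{-i-1}\eta_0}}\Big\}\le C\Big(\frac{KJ^2}{L\beta}\Big)^{1/3}=:T, \tag{16}$$

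$$\tilde Q:=\sum_{k<k_2}\eta_k^2\le\sum_i\frac{2J\sqrt{2^{-i}\eta_0}}{\sqrt{\Lambda\beta}}\le C_*J\sqrt{\eta_0}. \tag{17}$$

Put $\epsilon^2=\Delta/(8T)$. It suffices to show that $\mathbb E\|\nabla F(x^k)\|\ge\epsilon/2$ for all $k\le K$.

*Step 2: the slope.* For large $K$ we have $\epsilon^2\le cL\Delta$. So there is an $L$-smooth, piecewise quadratic function $\phi:\mathbb R\to[0,\infty)$ such that:

- $\phi(0)=\Delta/2$ and $\phi'=-\epsilon$ on $[0,\Delta/(4\epsilon)]$;
- $-\epsilon\le\phi'\le0$ on $[0,\infty)$;
- $\phi$ vanishes at a point of $[-C\sqrt{\Delta/L},\,0)$.

Use $\phi$ in the third coordinate $z$, starting from $z_0=0$. Communication multiplies $z$ by a positive factor of mean one. Hence $z_k\ge0$, and (16) gives $\mathbb Ez_k\le\epsilon T$ for $k\le k_2$. By Markov's inequality, $z_k\le\Delta/(4\epsilon)$ with probability at least $1/2$. This proves the claim for $k\le k_2$.

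If no block reaches weight $J$, the loss $\phi(z)$ and the starting point $0$ already prove the theorem. Otherwise, use the loss $\psi(u,w)+\phi(z)$ with constant $\nu$ and

$$\nu^2=\frac{\beta\eta_{k_1}}{2\Lambda\tau_0},\qquad \iota=\frac1K,\qquad u_0=\frac1K,\qquad q_0=-\Lambda\sum_{k<k_1}\eta_k .$$

All further coordinates start at zero. For large $K$, we have $\|x^0\|\le1$ and $F(x^0)\le\Delta/2+CL/K^2\le\Delta$. The zero of $\phi$, together with $u=w=0$, is the required minimizer.

*Step 3: the ratchet waits until time $k_1$.* The starting point lies close to the ridge $w=0$, where $U$ does not depend on $s$. Let $\sigma$ be the smaller of $k_1$ and the first time that $q_k>0$. Put $P=\Lambda\sum_{\sigma\le k<k_1}\eta_k$.

For $k<\sigma$ we have $-U_y/y=1$, $B=\iota+2U_0\nu$, and $\nu^2\le C_*\eta_k$. So (7) gives

$$\mathbb E_k\delta q=\Lambda\eta_k+O_*(\eta_k\iota+\eta_k^2),\qquad \mathbb E_k\delta s\ge-C_*(\eta_k\iota+\eta_k^2/\nu).$$

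The martingale part of $q_\sigma$ has second moment at most $C_*\tilde Q$, and $\iota\sum_k\eta_k\le\eta_0$. By the choice of $q_0$,

$$q_\sigma=-P+\mathcal E,\qquad \mathbb E|\mathcal E|\le C_*(1+\tilde Q).$$

Either $P=0$ or $q_\sigma>0$, so $P\le|\mathcal E|$. The increment bound for $q$ now gives

$$\mathbb E|q_{k_1}|\le\mathbb E|q_\sigma|+C_*\mathbb EP\le C_*(1+\tilde Q).$$

For $\sigma\le k<k_1$, equation (7) gives $\mathbb E_k\delta s\ge-C\Lambda\eta_k-C_*\eta_k^2/\nu$. Since $s_0=0$, summing over both ranges yields $\mathbb Es_{k_1}\ge-C_*(1+\tilde Q/\nu)$. With $S=s-M|q|+O(1)$ and (17),

$$\nu\,\mathbb ES(s_{k_1},q_{k_1})\ge-C_*(\nu+\tilde Q)\ge-C_*J\sqrt{\eta_0}. \tag{18}$$

*Step 4: the ratchet runs.* By monotonicity, $\tau_j\le\tau_0$ for all $j\ge k_1$. The last statement of Lemma 5 therefore gives

$$\mathbb E_j\delta S\ge\Lambda\eta_j(cI_j\tau_j-C/K)\qquad(j\ge k_1).$$

The negative terms total at most $C\Lambda\eta_0$. For $k_1\le j<k_2$ we have $\tau_j\ge\tau_0/2$, so $\nu\Lambda\eta_j\tau_j$ is at least a constant times the weight of $j$. Also, $\mathbb EI_j=1-p$ for $j\ge1$.

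Combine these facts with (18) and $s\ge S-C$. For every $k\ge k_2$,

$$\mathbb E\log(u_k/u_0)=\nu\,\mathbb Es_k\ge cJ-C_*J\sqrt{\eta_0}\ge4\log K .$$

The last inequality holds if $\eta_*$ is so small that $C_*\sqrt{\eta_*}\le c/2$, and $C_1=8/c$. By Jensen's inequality, $\mathbb Eu_k\ge K^3$.

The chosen block has weight at least one and at most $K$ indices. Hence $\eta_{k_1}\ge c_*K^{-2/3}$ and $\nu\ge c_*K^{-1/3}$. For $k\ge k_2$ and large $K$, Lemma 1 now gives

$$\mathbb E\|\nabla F(x^k)\|\ge cL\,\iota\,\nu\,\mathbb Eu_k\ge c_*K^{5/3}\ge\epsilon/2 .\qquad∎$$
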